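# The Mechanics of Repeated Symplectic Gradient Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Symplectic gradient adjustment (SGA) counteracts rotation in a differentiable game by replacing its vector field $\xi$ with a new one. The new field is again a game, and it still rotates. This paper asks what happens when the adjustment is repeated indefinitely, in small steps.

The key result identifies the limit: a potential game whose potential is the distance to the fixed point in the metric $|\xi|\,|dw|$. Convergence is exponential near every stable fixed point, in any dimension. Further out, the field can fold and develop shocks. For strongly monotone games, all of its branches nevertheless approach a single multivalued gradient. For two scalar players, the process continues canonically through shocks and converges globally for every confining game with a single, nondegenerate fixed point. This includes games in which one adjustment fails for every choice of its parameter. The restriction on fixed points is sharp: with three, the process can rotate forever.

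## 1. Introduction

The dynamics of a differentiable game follow $-\xi$, where $\xi:\mathbb R^d\to\mathbb R^d$ is the simultaneous gradient. Letcher et al. (2019) split the Jacobian of $\xi$ into symmetric and antisymmetric parts, $J=S+A$. The game is *potential* if $A\equiv0$ and *Hamiltonian* if $S\equiv0$. A fixed point is *stable* if $J$ is invertible and $S\succeq0$ there. To find stable fixed points, they propose the adjustment

$$T_\lambda\xi=\xi+\lambda A^\top\xi .$$

### 1.1 Background and problem description

Every smooth vector field is the simultaneous gradient of a game with $d$ scalar players: integrate each component in its own variable. So $T_\lambda\xi$ is a game, with its own antisymmetric part, and it can be adjusted in turn. Potential games are left unchanged. **Does repeating the adjustment turn a game into a potential game, and if so, which one?**

Small steps are necessary, see Example 2. Taking $n$ steps of size $\lambda=2t/n$ leads, as $n\to\infty$, to the **adjustment flow**

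$$\partial_t\xi_t=2A_t^\top\xi_t,\qquad \xi_0=\xi, \tag{1}$$

where $J_t=S_t+A_t$ is the Jacobian of $\xi_t$. The variable $t$ measures how much the game has been adjusted. It is not training time.

**Example 1 (the bilinear game).** Let $\ell_1=xy=-\ell_2$. Substitution in (1) gives

$$\xi_t=\tanh(2t)\,(x,y)+\operatorname{sech}(2t)\,(y,-x).$$

The Hamiltonian game converges to the potential game with potential $\frac12(x^2+y^2)$.

### 1.2 Outline and summary of main contributions

**The structure of repeated adjustment.** Section 2 solves (1) by Newton's equations. It introduces the *eikonal potential* of a fixed point, placed at the origin:

$$\phi(w)=\inf_{\gamma:\,0\to w}\int|\xi(\gamma)|\,|\dot\gamma|. \tag{2}$$

**Convergence in any dimension.** Theorem 4 shows that $\xi_t\to\nabla\phi$ exponentially near every stable fixed point, and determines exactly which other nondegenerate fixed points become stable. Theorem 5 extends convergence to all of space when the fixed point is unique and no shock forms. Proposition 6 rules out shocks under a convexity condition. Theorem 7 treats strongly monotone games, with or without shocks.

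**Convergence through shocks.** The main result is Theorem 9. In the plane, a confining game with a single, nondegenerate fixed point always converges to $\nabla\phi$. It may have any number of limit cycles, and the fixed point need not be stable. Theorem 14 gives a counterexample with three fixed points, the next possible number.

### 1.3 Related work

SGA is due to Balduzzi et al. (2018) and, independently, Gemp and Mahadevan (2018). Letcher et al. (2019) prove local convergence of the once-adjusted dynamics. Vater et al. (2025) give contraction estimates, which hold globally for suitable quadratic games. Letcher (2021) constructs planar games in which SGA cycles. Competitive gradient descent (Schäfer and Anandkumar, 2019) sums a series of look-ahead corrections, but builds all of them from the original Jacobian. Candogan et al. (2011) obtain potential games by linear projection, whereas (2) is nonlinear and depends only on $|\xi|$.

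Equation (1) is the inviscid rotational Burgers equation of Larios (2025), who proves local existence for analytic data and finite-time blow-up. The equation, its conservation laws and the possibility of blow-up are not claimed as new. The contribution is its long-time behavior. Convergence theorems for Hamilton–Jacobi equations (Fathi, 1998) require gradient initial data, and such data are already stationary for (1).

Several ingredients are classical. For linear fields, (1) is a gradient flow on the orthogonal group of the kind studied by Helmke and Moore (1994). The function $\phi$ is the Jacobi or Agmon distance, and Lemma 3 goes back to Helffer and Sjöstrand (1984). Theorem 4 uses the mechanism of the inclination lemma (Palis, 1969), together with Riccati equations as in Liu and Tadmor (2002).

The closest precedent for Section 4 is the work of Ambrosio, Lecumberry and Rivière (2003) in micromagnetics. They show that stationary unit-length fields satisfying an entropy sign condition come from viscosity solutions of the eikonal equation. Lemma 10 is a variable-length version of their theorem. We know of no earlier long-time convergence theorem for (1) with nonlinear data.

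**Notation.** Fields are $C^\infty$ and satisfy $|\xi(w)|\le C(1+|w|)$, a condition relaxed in Remark 1. Write $\rho=|\xi|$ and $\mathcal H=\frac12\rho^2$. A fixed point is *nondegenerate* if its Jacobian is invertible. For such a point at the origin, put $J_*=J(0)$ and $M=(J_*^\top J_*)^{1/2}$, and let $m$ be the least eigenvalue of $M$. Unmarked matrix norms are operator norms. In the plane, $v^\perp$ is $v$ rotated by $\pi/2$, $u\times v=\langle u^\perp,v\rangle$, and $\operatorname{curl}v=\partial_xv_2-\partial_yv_1$. Thus $2A^\top\xi=-(\operatorname{curl}\xi)\,\xi^\perp$.

## 2. The Structure of Repeated Adjustment

### 2.1 Finite Steps

At a fixed point, the Jacobians of the iterates $T_\lambda^k\xi$ obey $J_{k+1}=(I+\lambda A_k^\top)J_k$.

**Proposition 1.** *At a stable fixed point, suppose $0<\lambda\|J_0\|_{\rm nuc}\le\frac13$. Then $J_k$ converges to a symmetric positive definite matrix.*

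*Proof.* Put $N_k=\|J_k\|_{\rm nuc}$ and $a_k=\lambda\|A_k\|_F^2$. Then

$$\operatorname{tr}J_{k+1}=\operatorname{tr}J_k+a_k,\qquad N_{k+1}\le(1+\lambda a_k/2)N_k .$$

If $\lambda N_j\le1$ for all $j\le k$, then

$$-N_0+\sum_{j\le k}a_j\le N_{k+1}\le N_0+\frac12\sum_{j\le k}a_j.$$

Hence the sum is at most $4N_0$, and $N_{k+1}\le3N_0$. By induction this holds for every $k$, so $A_k\to0$. The matrices $J_k^\top J_k$ are increasing and bounded, so they have a positive definite limit. Finally,

$$u^\top S_{k+1}u=u^\top S_ku+\lambda\langle A_ku,S_ku\rangle+\lambda|A_ku|^2\ge u^\top\big(S_k-\tfrac\lambda4S_k^2\big)u,$$

so $S_k\succeq0$ for all $k$. Every limit point of $J_k$ is therefore the positive square root of $\lim J_k^\top J_k$. ∎

No fixed step size controls all higher derivatives.

**Example 2 (fixed steps fail).** In the plane let $\xi=w+c|w|^{2j}w^\perp+O(|w|^{2j+2})$, with $j\ge1$. Since $\operatorname{curl}(|w|^{2j}w^\perp)=(2j+2)|w|^{2j}$, the field $T_\lambda\xi$ has the same form, with $c$ multiplied by $1-\lambda(j+1)$. A nonzero coefficient diverges under iteration if $\lambda(j+1)>2$.

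Small steps remove this instability. When $\xi(0)=0$, each Taylor polynomial of $A^\top\xi$ at $0$ is a quadratic function of the Taylor polynomial of $\xi$ of the same order. On these polynomials, $T_{2t/n}^{\,n}$ is Euler's method for (1). Its Taylor coefficients therefore converge to those of $\xi_t$ whenever the flow is smooth near $0$ up to time $t$. The proof of Theorem 4 shows that this always holds at a nondegenerate fixed point.

### 2.2 Newtonian Mechanics

Let $\Phi_t$ be the flow of

$$\dot q=p,\qquad\dot p=\nabla\mathcal H(q).$$

It preserves the zero-energy set $\{|p|=\rho(q)\}$, on which it is complete by linear growth. Write $\Phi_t(x,\xi(x))=(X_t(x),P_t(x))$, and call these trajectories *characteristics*. Let $\Gamma_t$ be the image of the graph of $\xi$ under $\Phi_t$.

**Theorem 2 (solution by characteristics).** *Equation (1) has a smooth solution on $[0,T)\times\mathbb R^d$ if and only if $DX_t$ is invertible everywhere for $t<T$. In that case the graph of $\xi_t$ is $\Gamma_t$, and*

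$$|\xi_t|=|\xi|,\qquad DX_t^\top\,A_t(X_t)\,DX_t=A .$$

*Proof.* Antisymmetry gives $\partial_t|\xi_t|^2=0$. Hence $J_t^\top\xi_t=\nabla\mathcal H$, and (1) becomes $\partial_t\xi_t+J_t\xi_t=\nabla\mathcal H$. The flow of the time-dependent field $\xi_t$ is complete and satisfies $\ddot q=\nabla\mathcal H(q)$. It therefore equals $X_t$, which is thus a diffeomorphism.

Conversely, linear growth makes $X_t$ proper, and a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. Set $\xi_t=P_t\circ X_t^{-1}$. Conservation of energy gives $|\xi_t|=\rho$, and the computation reverses.

Finally, $Y=DX_t$ satisfies $\ddot Y=\nabla^2\mathcal H\,Y$. So $Y^\top\dot Y-\dot Y^\top Y=2Y^\top A_tY$ is constant. ∎

Thus the flow changes the direction of play, but neither its speed nor its fixed points. Rotation is transported, and can disappear only by being spread out. As long as $Y$ is invertible, $J_t=\dot YY^{-1}$ evolves along a characteristic by $\dot J_t=\nabla^2\mathcal H-J_t^2$. Equivalently,

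$$\dot S_t=\nabla^2\mathcal H-S_t^2+A_t^\top A_t,\qquad \dot A_t=-S_tA_t-A_tS_t. \tag{3}$$

**Example 3 (shocks in a nearly potential game).** Let $\ell_1=\frac12x^2+\epsilon x(\cos y-1)$ and $\ell_2=\frac12y^2$, with $0<\epsilon\le1$. Then $S\succeq\frac12I$. The characteristic from $(1,0)$ is $(e^t,0)$. Along it, $DX_t=\operatorname{diag}(e^t,z)$ with $\ddot z=(1-\epsilon e^t)z$. By Sturm comparison, $z$ vanishes in finite time. The flow is therefore not smooth for all time, however small $\epsilon$ is.

### 2.3 The Eikonal Potential

Call $\int\rho(\gamma)|\dot\gamma|$ the *action* of a path, and let $\operatorname{dist}$ be the associated distance. Then $\phi=\operatorname{dist}(0,\cdot)$. Any motion from $w$ to $0$ with speed at most $\rho$ has $\int\rho^2\,dt\ge\phi(w)$. Equality holds along a minimizing path traversed at full speed. In this sense, descent on $\phi$ is the best possible redirection of the game.

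**Lemma 3.** *Near a nondegenerate fixed point, $\phi$ is smooth, $|\nabla\phi|=\rho$ and $\nabla^2\phi(0)=M$. The graph of $\nabla\phi$ is the local unstable manifold of $(0,0)$ under $\Phi_t$.*

*Proof.* Since $\nabla^2\mathcal H(0)=M^2$, the equilibrium is hyperbolic, with unstable space $\{p=Mq\}$. Its local unstable manifold is a smooth graph over $q$. The energy and the symplectic form are invariant, and they tend to zero along this manifold as $t\to-\infty$. So both vanish on it. The graph is therefore that of a gradient $\nabla u$, with $|\nabla u|=\rho$, $u(0)=0$ and $\nabla^2u(0)=M$.

Take $w$ in a small sublevel set $\{u<\epsilon\}$. A path from $0$ to $w$ has action at least $u(w)$ if it stays in this set, and at least $\epsilon$ otherwise. The gradient line has action $u(w)$. Hence $u=\phi$. ∎

Let $W$ be the global unstable manifold, and fix a small smooth level set $\Sigma$ of $\phi$. By Maupertuis' principle, the nonconstant trajectories in $W$ project to the geodesics of $\rho^2|dw|^2$ that leave $\Sigma$ orthogonally. Since $W$ is Lagrangian, each of its graphical pieces is locally a gradient.

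## 3. Convergence in Any Dimension

### 3.1 Local Convergence

**Definition 1.** A nondegenerate fixed point is **regular** if $J_*+M$ is invertible.

Equivalently, the orthogonal matrix $J_*M^{-1}$ does not have eigenvalue $-1$. Stable fixed points are regular, because $v^\top(J_*+M)v>0$ for $v\neq0$. Almost every Jacobian with positive determinant is regular. None with negative determinant is.

**Theorem 4 (local convergence).** *Let the origin be a nondegenerate fixed point.*

1. *If it is regular and $\alpha<2m$, there is a closed ball $B$ about $0$ on which (1) has a smooth solution for all $t\ge0$, with graph in $\Gamma_t$ and*
$$|\xi_t(w)-\nabla\phi(w)|\le Ce^{-\alpha t}|w|,\qquad\|A_t(w)\|\le Ce^{-\alpha t}.$$
*There is a smaller ball $B'$ such that every characteristic that has always stayed in $B'$ lies on this graph.*
2. *If it is not regular, it is not stable for any $\xi_t$.*

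*Proof.* At the origin, $Y=DX_t(0)$ solves $\ddot Y=M^2Y$ with $Y(0)=I$ and $\dot Y(0)=J_*$. The matrix $\dot Y^\top\dot Y-Y^\top M^2Y$ is constant, hence zero. If $Y(t)v=0$, then $\dot Y(t)v=0$, and so $v=0$. Thus $Y$ is always invertible. On each finite time interval, the inverse function theorem gives a smooth solution near $0$, with $J_t(0)^\top J_t(0)=M^2$. Solving the linear equation gives

$$(J_t(0)\pm M)\,Y=e^{\pm tM}(J_*\pm M).$$

If $J_*+M$ is singular, so is $J_t(0)+M$. This proves the second claim. Otherwise,

$$J_t(0)-M=e^{-tM}(J_*-M)(J_*+M)^{-1}e^{-tM}(J_t(0)+M)\longrightarrow0 .$$

Fix $\epsilon\in(0,m/2)$ with $2(m-\epsilon)\ge\alpha$. Choose $T$, and then $B$, so that the solution exists on $[0,T]\times B$ and, on $B$,

$$\|J_T-M\|\le\epsilon,\qquad\|\nabla^2\phi-M\|\le\epsilon,\qquad\|\nabla^2\mathcal H-M^2\|\le m\epsilon .$$

Suppose $\|J_t-M\|\le\epsilon$ on $B$, so that $\langle\xi_t(w),w\rangle\ge(m-\epsilon)|w|^2$. For all $h$ below a bound independent of $t$, advancing the characteristics by time $h$ increases $|w|$ and is $C^1$-close to the identity on $B$. This map is injective, and its image covers $B$ by degree. The solution thus extends on $B$ to time $t+h$, along characteristics that stay in $B$. Along them, $E=J_t-M$ satisfies

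$$\dot E=-ME-EM-E^2+(\nabla^2\mathcal H-M^2).$$

The upper derivative of $\|E\|$ is at most $-2m\|E\|+\|E\|^2+m\epsilon$, which is negative when $\|E\|=\epsilon$. The bound therefore persists, and the solution exists for all time. Take $B'\subset B$ inside the neighborhood on which $X_t$ was inverted for $t\le T$.

Along a characteristic, $D=p-\nabla\phi(q)$ obeys $\dot D=-\nabla^2\phi\,D$, because $\nabla\mathcal H=\nabla^2\phi\,\nabla\phi$. After time $T$, the norm $|D|$ decays and $|q|$ grows, each at exponential rate at least $m-\epsilon$. This proves the first estimate. The second follows from (3). ∎

### 3.2 Smooth Flows

**Theorem 5 (convergence or breakdown).** *Suppose the origin is the only fixed point, that it is regular, and that $\phi(w)\to\infty$ as $|w|\to\infty$. If the adjustment flow is smooth for all time, then $\phi$ is smooth on $\mathbb R^d$. Moreover $\xi_t-\nabla\phi=O(e^{-\alpha t})$ on compact sets, for every $\alpha<2m$.*

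*Proof.* For $y\in B$, let $G_s(y)$ and $G_{t,s}(y)$ be the positions of $\Phi_s(y,\nabla\phi(y))$ and $\Phi_s(y,\xi_t(y))$. For fixed $s$, Theorem 4 gives $G_{t,s}\to G_s$ uniformly as $t\to\infty$. Each $G_{t,s}$ is injective, since $\Gamma_{t+s}$ is a graph.

Suppose some geodesic leaving $\Sigma$ ceases to minimize. The points of $W$ at which this has happened form an open set. Focal points are isolated along geodesics, so the projection of this set has nonempty interior. By Sard's theorem, it contains a regular value $w$ of the projection $W\to\mathbb R^d$. By completeness, a minimizing geodesic also reaches $w$. Thus $w$ has two nondegenerate preimages under $G_s$ when $s$ is large. By local degree, it has two preimages under $G_{t,s}$ for large $t$, a contradiction.

Hence the cut locus outside $\Sigma$ is empty, $\phi$ is smooth, and $W$ is the graph of $\nabla\phi$. Given a compact set $K$, choose $s$ with $K\subset G_s(\operatorname{int}B)$. By degree, $K\subset G_{t,s}(B)$ for large $t$. The estimate follows from Theorem 4, since $\Phi_s$ and $\nabla\phi$ are locally Lipschitz. ∎

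**Proposition 6 (no shocks).** *Suppose $\xi(0)=0$ and that, everywhere, $S\succeq0$, $\|A\|\le a$ and $\nabla^2\mathcal H\succeq c^2I$ with $c>0$. Then the flow is smooth for all time, and*

$$S_t\succeq c\tanh(ct)I,\qquad \|A_t\|\le\frac a{\cosh^2(ct)},\qquad|\xi_t-\nabla\phi|\le\frac{4a}c\,e^{-2ct}\rho .$$

*Proof.* By (3), the least eigenvalue $\sigma$ of $S_t$ along a characteristic satisfies $\dot\sigma\ge c^2-\sigma^2$. This gives the first bound, and integrating the equation for $A_t$ gives the second. The largest eigenvalue has derivative at most $\|\nabla^2\mathcal H\|+a^2$. So $J_t$ stays bounded on finite intervals, and $\dot Y=J_tY$ keeps $Y$ invertible. Theorem 2 now gives a global solution.

Integrating $|\partial_t\xi_t|\le2\|A_t\|\rho$ gives convergence at the stated rate. The limit is continuous and curl-free. It is therefore $\nabla u$, where $u$ is strongly convex, $u(0)=0$ and $|\nabla u|=\rho$. Every path from $0$ to $w$ has action at least $u(w)$, with equality on a gradient line. Hence $u=\phi$. ∎

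### 3.3 Strongly Monotone Games

After the smooth flow breaks down, $\Gamma_t$ still defines a multivalued field. For strongly monotone games all of its branches can be controlled.

**Theorem 7.** *Suppose $S\succeq\mu I$ with $\mu>0$, and $\xi(0)=0$. Let $K$ be compact and $\alpha<2m$. Every point of $\Gamma_t$ over $K$ is within $Ce^{-\alpha t}$ of $W$, and every point of $W$ over $K$ is within $Ce^{-\alpha t}$ of $\Gamma_t$. Every branch also remains compatible with the original game:*

$$\langle p,\xi(q)\rangle\ge2\mu\,\phi(q)\qquad\text{for all }(q,p)\in\Gamma_t. \tag{4}$$

*Proof.* Along the original dynamics, $\rho$ decays at rate at least $\mu$. Integrating the action of this path gives $\phi\le\rho^2/(2\mu)$. Also $\phi\ge\mu|w|^2/2$, since $\rho\ge\mu|w|$.

On a zero-energy trajectory, put $g=\langle p,\xi(q)\rangle\le\rho^2$. Then

$$\dot g=p^\top Sp+\xi^\top S\xi\ge2\mu\rho^2\ge2\mu\max\Big\{g,\ \frac d{dt}\phi(q)\Big\}.$$

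Initially $g=\rho^2\ge2\mu\phi$, which proves (4). If $q(t)\in K$, it follows that

$$2\mu\,\phi(q(t'))\le g(t')\le e^{-2\mu(t-t')}\max_K\rho^2\qquad(t'\le t).$$

So there is $s$, independent of $t$, such that the characteristic stays in $B'$ until time $t-s$. It is then within $Ce^{-\alpha(t-s)}$ of $W$, by Theorem 4. Apply the fixed, locally Lipschitz map $\Phi_s$.

The same inequalities hold on $W$, where $g$ and $\phi$ vanish as $t\to-\infty$. Hence, for $s$ large enough, $\Phi_{-s}$ maps the part of $W$ over $K$ into the graph of $\nabla\phi$ over $B$. Applying Theorem 4 and $\Phi_s$ again completes the proof. ∎

## 4. Convergence Through Shocks

This section takes $d=2$, where the flow has a canonical single-valued continuation.

### 4.1 Entropy Solutions

Let $\xi^k$ denote $\xi$ rotated by the angle $k$. Writing $\xi_t=\xi^{\psi}$ turns (1) into a scalar conservation law:

$$\partial_t\psi+\operatorname{curl}\big(\xi^\psi\big)=0,\qquad\psi(0,\cdot)=0. \tag{5}$$

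Its flux is smooth, even at fixed points. Consider locally bounded functions $\psi$ that are continuous in $t$ with values in $L^1_{\rm loc}$. Such a function is an *entropy subsolution* if it satisfies (6), and an *entropy supersolution* if it satisfies (7), in distributions for all $k\in\mathbb R$:

$$\partial_t(\psi-k)_++\operatorname{curl}\big[1_{\psi>k}(\xi^\psi-\xi^k)\big]\le-1_{\psi>k}\operatorname{curl}\xi^k, \tag{6}$$

$$\partial_t(k-\psi)_++\operatorname{curl}\big[1_{\psi<k}(\xi^k-\xi^\psi)\big]\le1_{\psi<k}\operatorname{curl}\xi^k. \tag{7}$$

An *entropy solution* satisfies both. This is the standard notion selected by vanishing viscosity.

**Theorem 8 (Kruzhkov, Oleinik).**

1. *Every locally bounded initial function $\psi_0$ has a unique entropy solution $U_t\psi_0$. It also satisfies (6) and (7) when $k$ is a smooth function of $w$.*
2. *If $a$ is a subsolution and $b$ a supersolution, then $\partial_t(a-b)_++\operatorname{curl}[1_{a>b}(\xi^a-\xi^b)]\le0$. This inequality is local. On the whole plane it implies*
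$$\int_{|w|<r}(a-b)_+(t)\le\int_{|w|<(1+r)e^{Ct}}(a-b)_+(0).$$
3. *Let a piecewise classical solution jump from $\psi_L$ to $\psi_R$ across a smooth curve, in the direction of its unit normal $n$. Put $f(k)=n\times\xi^k$, and take the chord of $f$ between the two states. The solution is an entropy solution exactly when the curve's normal speed is the slope of this chord, and $f$ lies above the chord if $\psi_L<\psi_R$ and below it if $\psi_L>\psi_R$.*

*Proof.* See Kruzhkov (1970) and Dafermos (2016). Finite propagation speed reduces linear growth to the case of compactly supported $\xi$. ∎

From now on $\xi_t=\xi^{U_t0}$. By uniqueness, this agrees with the smooth flow for as long as that exists.

**Definition 2.** A game is **confining** if there is $r_0>0$ such that, for $|w|\ge r_0$, we have $\langle\xi(w),w\rangle\ge0$, and $|w|\rho(w)$ is positive and nondecreasing along rays.

Nothing is required inside the disc of radius $r_0$.

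**Theorem 9 (global convergence).** *Let a planar game have a single, nondegenerate fixed point. If the game is confining or strongly monotone, then $\xi_t\to\nabla\phi$ in $L^1_{\rm loc}(\mathbb R^2)$. Descent on $\phi$ converges to the fixed point from an open set of full measure.*

We will trap the solution between two solutions that are monotone in time. Their limits are stationary, so the main task is to classify stationary solutions. The hypotheses of Theorem 9 are in force through Section 4.4. They imply $\rho\ge c/|w|$ at infinity, so $\phi\to\infty$.

### 4.2 Stationary Solutions

A stationary entropy solution has $\operatorname{curl}\xi^\psi=0$. Thus $\xi^\psi=\nabla u$ for a locally Lipschitz function $u$, with $|\nabla u|=\rho$ almost everywhere.

**Lemma 10 (viscosity property).** *If $\chi$ is $C^1$ and $u-\chi$ has a local minimum at $w_0$, then $|\nabla\chi(w_0)|\ge\rho(w_0)$.*

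*Proof.* Suppose not. After modifying $\chi$ by a quadratic, $g=u-\chi$ has a strict local minimum of value $0$ at $w_0$. Since $\nabla\chi(w_0)$ lies inside the circle traced by $\xi^k(w_0)$, we can write

$$y_k:=\xi^k(w_0)-\nabla\chi(w_0)=a(k)\big(\cos\nu(k),\sin\nu(k)\big).$$

Here $a$ is positive and periodic, and $\nu$ is an increasing diffeomorphism of $\mathbb R$. The weight $h=e^\nu\nu'/a$ is positive and integrable on left half-lines. Integrating (6) against it shows that the field

$$Q=\int_{-\infty}^{\psi}(\xi^\psi-\xi^k)\,h(k)\,dk$$

is bounded near $w_0$ and satisfies $\operatorname{curl}Q\le C$ there. Almost everywhere, with an error tending uniformly to zero as $w\to w_0$,

$$\nabla g\times Q=\int_{-\infty}^\psi(y_k\times y_\psi)h(k)\,dk+o(1)=a(\psi)\int_{-\infty}^{\nu(\psi)}e^s\sin(\nu(\psi)-s)\,ds+o(1).$$

The last integral equals $\frac12e^{\nu(\psi)}$. Since $\psi$ is locally bounded, $\nabla g\times Q\ge c>0$ on a small disc about $w_0$. Testing $\operatorname{curl}Q\le C$ against $(\epsilon-g)_+$ on this disc gives

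$$c\,|\{g<\epsilon\}|\le\int_{\{g<\epsilon\}}\nabla g\times Q\le C\epsilon\,|\{g<\epsilon\}|.$$

This is impossible for small $\epsilon>0$. ∎

**Lemma 11.** *If $u$ is bounded below, then $u=u(0)+\phi$.*

*Proof.* The bound $|\nabla u|\le\rho$ gives $u\le u(0)+\phi$. Suppose $u(w_1)<u(0)+\theta\phi(w_1)$ for some $w_1$ and $\theta\in(0,1)$. Put $\chi=-\theta\operatorname{dist}(w_1,\cdot)$. Then $u-\chi$ tends to infinity at infinity, and is smaller at $w_1$ than at $0$. Its minimizers therefore lie in the interior of a compact set $K$ not containing $0$.

A sufficiently fine mollification $\tilde\chi$ of $\chi$ satisfies $|\nabla\tilde\chi|<\rho$ on $K$. The function $u-\tilde\chi$ still has a local minimum inside $K$, contradicting Lemma 10. ∎

### 4.3 The Eikonal Angle

Lemma 11 determines $\psi$ only modulo $2\pi$ at each point, which is not enough for a comparison argument. We need a real-valued angle from $\xi$ to $\nabla\phi$.

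Let $\Omega$ be the plane with the origin and the exterior cut locus of $\Sigma$ removed. We use two standard facts.

- The set $\Omega$ is open and has full measure, and $\phi$ is smooth on it. Gradient lines identify it smoothly with $\{(\sigma,s):\sigma\in\Sigma,\ 0<s<c(\sigma)\}$. Here $s=\phi$, and the cut value $c$ is continuous, possibly infinite, and larger than $\phi|_\Sigma$.
- Outside a closed set of zero length, every cut point is reached by exactly two minimizing geodesics, both nonfocal (Angulo Ardoy and Guijarro, 2011, Theorem 2.2). Near such a *cleave point*, $\phi=\min(\phi_L,\phi_R)$, where $\phi_L$ and $\phi_R$ are smooth and have distinct gradients of norm $\rho$.

Both $\xi$ and $\nabla\phi$ have winding number one on $\Sigma$. For $\xi$, this follows from $\langle\xi,w\rangle\ge0$ on large circles and uniqueness of the fixed point. Since $\Omega$ deformation retracts onto $\Sigma$, there is a smooth function $\psi_*$ on $\Omega$ with $\xi^{\psi_*}=\nabla\phi$.

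This function is bounded on bounded sets. Near the origin, $\xi/|w|$ and $\nabla\phi/|w|$ extend continuously and without zeros to radius zero in polar coordinates. Away from the origin, $\psi_*$ extends continuously to $s=c(\sigma)$ in the coordinates above.

**Lemma 12.** *The function $\psi_*$ is a stationary entropy solution.*

*Proof.* It is a classical solution on $\Omega$. Consider a cleave point $q$. Its two minimizing geodesics from $\Sigma$ meet only at $q$. Together with an arc of $\Sigma$, they bound a topological disc lying outside $\Sigma$, on which $\xi$ does not vanish. The interior angles are $\pi/2$, $\pi/2$ and some $\iota\in(0,2\pi)$.

Traverse its boundary positively, out along the first geodesic and back along the second. Let $a_i$ and $\psi_i$ be the values of $\psi_*$ at the start and end of geodesic $i$. Apply the theorem of turning tangents, measuring angles from $\xi$. The arc of $\Sigma$ is orthogonal to $\nabla\phi$, so

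$$(\psi_1-a_1)+(\pi-\iota)+(a_2-\psi_2)+\frac\pi2+(a_1-a_2)+\frac\pi2=2\pi .$$

Hence $\psi_1-\psi_2=\iota$. The jump of $\psi_*$ is therefore smaller than $2\pi$.

Let $n$ be the normal to the cut locus, pointing from the side where $\phi=\phi_L$ to the side where $\phi=\phi_R$. The two gradients have equal tangential components and equal norms. Since $\phi$ is a minimum,

$$\langle\nabla\phi_L,n\rangle=-\langle\nabla\phi_R,n\rangle>0.$$

So the sinusoid $f(k)=n\times\xi^k$ satisfies $f(\psi_L)=f(\psi_R)$ and $f'(\psi_L)>0$. As $0<|\psi_R-\psi_L|<2\pi$, the two states are consecutive zeros of $f-f(\psi_L)$. Between them, this function has the sign of $\psi_R-\psi_L$. This is the jump condition of Theorem 8, with speed zero.

Thus (6) and (7) hold outside a closed set of zero length. That set can be cut off by functions whose gradients are arbitrarily small in $L^1_{\rm loc}$. The fluxes are locally bounded, so the inequalities hold on the whole plane. ∎

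**Lemma 13.** *A stationary entropy solution with $\xi^\psi=\nabla\phi$ differs from $\psi_*$ by a constant multiple of $2\pi$.*

*Proof.* Write $\psi=\psi_*+2\pi N$, with $N$ integer-valued. Fix an integer $j$ and let $E=\{N\ge j\}$. Let $w_0\in\Omega$, and take $k$ with

$$2\pi(j-1)<k-\psi_*(w_0)<2\pi j.$$

Near $w_0$ we have $\{\psi>k\}=E$, so (6) reduces to

$$\nabla1_E\times(\nabla\phi-\xi^k)\le0. \tag{8}$$

Two different values of $k$ give linearly independent vectors $\nabla\phi-\xi^k$. Hence $\nabla1_E$ is a locally finite vector measure on $\Omega$. Let $e$ be its unit direction. Applying (8) for all admissible rational $k$ gives, at $|\nabla1_E|$-almost every point,

$$e\times\nabla\phi\le\min_{|v|=\rho}e\times v=-\rho.$$

So $e=\nabla\phi^\perp/\rho$. It follows that $1_E$ is constant along gradient lines, and thus depends only on $\sigma\in\Sigma$. Its derivative in $\sigma$ has one sign. Since $\Sigma$ is a circle, $1_E$ is constant. This holds for every $j$. ∎

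### 4.4 Proof of Global Convergence

Suppose first that the game is confining.

**Barriers.** Put $r=|w|$ and $\hat w=w/r$. For $r\ge r_0$, let $b\in[-\frac\pi2,\frac\pi2]$ be the angle from $\xi$ to $w$, and set $\beta^\pm=b\pm\frac\pi2$. Then

$$f(k):=\hat w\times\xi^k=\rho\sin(k-b),\qquad\operatorname{curl}\xi^{\beta^\pm}=\pm\frac1r\,\partial_r(r\rho).$$

Thus $\beta^+\in[0,\pi]$ is a classical stationary supersolution, and $\beta^-\in[-\pi,0]$ is a classical stationary subsolution. Choose an integer $j$ with $2\pi j\ge\pi+|\psi_*|$ on $\{r<r_0+1\}$. Define

$$b^\pm=\begin{cases}\psi_*\pm2\pi j,&r<r_0,\\ \beta^\pm,&r>r_0.\end{cases}$$

We claim that $b^+$ is a supersolution. Put $\psi_1=\psi_*+2\pi j$, which is a solution by Lemma 12. Let $Q[\psi]=1_{\psi<k}(\xi^k-\xi^\psi)$. On the annulus $r_0<r<r_0+1$,

$$\hat w\times\big(Q[\beta^+]-Q[\psi_1]\big)=\begin{cases}0,&k\le\beta^+,\\ f(k)-\rho,&\beta^+<k\le\psi_1,\\ f(\psi_1)-\rho,&\psi_1<k.\end{cases}$$

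All three values are nonpositive. Let $\zeta(r)$ increase from $0$ to $1$ within the annulus. The curl of $\zeta Q[\beta^+]+(1-\zeta)Q[\psi_1]$ is the corresponding combination of the two curls, plus $\zeta'$ times the displayed quantity. Letting $\zeta\to1_{r>r_0}$ proves (7) for $b^+$.

The same argument shows that $b^-$ is a subsolution. With the flux in (6), the three values are $0$, $-\rho-f(k)$ and $-\rho-f(\psi_*)$.

**Monotone limits.** We have $b^-\le0\le b^+$. Comparison gives

$$b^-\le U_tb^-\le U_t0\le U_tb^+\le b^+. \tag{9}$$

By the semigroup property, $U_tb^+$ decreases in $t$ and $U_tb^-$ increases. They converge in $L^1_{\rm loc}$ to limits $\psi^+\ge\psi^-$. Each $U_t$ is continuous in $L^1_{\rm loc}$ by Theorem 8, so both limits are stationary entropy solutions.

**Identification.** Write $\xi^{\psi^\pm}=\nabla u^\pm$. For $r>r_0$ we have $\beta^-\le\psi^\pm\le\beta^+$, so $\partial_ru^\pm\ge0$. Thus $u^\pm$ are bounded below, and Lemma 11 gives $\nabla u^\pm=\nabla\phi$. By Lemma 13, $\psi^+-\psi^-$ is a constant multiple of $2\pi$. It lies in $[0,\pi]$ for $r>r_0$, so it is zero. Convergence follows from (9).

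**Strongly monotone games.** Use the constant barriers $b^\pm=\pm\pi/2$, for which $\operatorname{curl}\xi^{b^\pm}=\pm\operatorname{tr}S$. The limits satisfy $\langle\nabla u^\pm,\xi\rangle\ge0$. So $u^\pm$ are nonincreasing along the original dynamics, and hence $u^\pm\ge u^\pm(0)$. Lemma 11 applies, and $\psi^+-\psi^-\in[0,\pi]\cap2\pi\mathbb Z$ vanishes almost everywhere.

In both cases, descent on $\phi$ from a point of $\Omega$ follows a minimizing geodesic to the origin. ∎

**Remark 1 (faster growth).** Linear growth is unnecessary for confining games. Given $r_1>r_0$, replace $\xi(w)$ by $\xi(h(r)\hat w)$, where $h$ is smooth, concave, equal to $r$ for $r\le r_1$, and eventually constant. The new game is bounded. It is confining because $r/h(r)$ is nondecreasing.

On $\{r<r_1\}$, its solution does not depend on the truncation. Indeed, the solutions for two truncations both lie in $[\beta^-,\beta^+]$ for $r_0<r<r_1$, and $f$ is increasing on that interval. Testing the local inequality of Theorem 8 against a radial cutoff that decreases within this annulus shows that they agree. The potential $\phi$ is also unchanged on the disc, since radial projection onto it does not increase action. Letting $r_1\to\infty$ defines the flow, and Theorem 9 holds for it.

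### 4.5 Several Fixed Points

A confining field has degree one on large circles. If its fixed points are nondegenerate, their number is therefore odd.

**Theorem 14 (perpetual rotation).** *There is a smooth confining planar game with exactly three fixed points, all nondegenerate, for which $\xi_t$ does not converge in $L^1_{\rm loc}$. On the unit disc, $\xi_t$ stays a fixed positive $L^1$ distance from every potential game.*

*Proof.* Take a smooth radial function equal to $-r^2/2$ for $r\le1$ and to $r^2/2$ plus a constant for large $r$. Arrange that its only critical points besides $0$ form a circle of radially nondegenerate minima at $r=2$. Add a small multiple of $x/r$, cut off radially near that circle. The result $V$ has exactly three critical points, all nondegenerate.

Consider the conservation law (5) with reference field $\nabla V$. The constants $0$ and $\pi$ are classical solutions. Let $E_0$ be the disc of radius $\frac12$ centered at $(\frac14,0)$, and let $E_t$ be its rotation about the origin by the angle $-2t/\pi$. We claim that $\pi1_{E_t}$ is an entropy solution.

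At $w\in\partial E_t$, let $\theta$ be the angle from $w$ to the outward normal. Then $|\theta|\le\pi/6$. Since $\nabla V=-w$ there, $f(k)=-r\sin(k-\theta)$. The chord over $[0,\pi]$ has slope $-\frac2\pi r\sin\theta$, which is the normal speed of $\partial E_t$. The chord minus $f$ equals

$$r\Big[\cos\theta\sin k+\sin\theta\Big(1-\frac{2k}\pi-\cos k\Big)\Big].$$

On $[0,\frac\pi2]$ we have $0\le\cos k-1+\frac{2k}\pi\le\frac{2k}\pi\le\sin k$. By symmetry, $|1-\frac{2k}\pi-\cos k|\le\sin k$ on $[0,\pi]$. The displayed expression is therefore nonnegative, and Theorem 8 proves the claim.

On the unit disc, the corresponding field is $\eta_t(w)=(2\cdot1_{E_t}-1)\,w$. It is periodic and nonconstant in $t$. Its tangential component jumps across $\partial E_t$, so its curl is nonzero. Its $L^1$ distance from the closed set of gradient fields is thus positive, and is independent of $t$ by rotational symmetry.

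Choose a smooth, compactly supported $\psi_0$ with $\|\psi_0-\pi1_{E_0}\|_{L^1}<\epsilon$, and let $\xi=(\nabla V)^{\psi_0}$. This game is confining and has the same three nondegenerate fixed points. By the first part of Theorem 8, changing the reference field by a smooth angle preserves entropy solutions. By the second part, $\xi_t$ stays within $\epsilon$ of $\eta_t$ in $L^1$ of the unit disc, for all $t$. Both conclusions follow for small $\epsilon$. ∎

## 5. Examples

**Example 4 (one adjustment fails for every $\lambda$).** Put $s=|w|^2$ and

$$\xi=a(s)\,w+b(s)\,w^\perp,\qquad a(s)=1-4se^{-s},\qquad b(s)=e^{-s}.$$

The origin is the only fixed point, and it is stable. Since $\operatorname{curl}\xi=2(1-s)e^{-s}$, the adjustment vanishes on the unit circle, where $\langle\xi,w\rangle=1-4/e<0$. For every $\lambda$, of either sign, $-T_\lambda\xi$ points strictly outward there. No trajectory starting outside the unit disc reaches the fixed point.

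The game is confining, so Theorem 9 gives $\xi_t\to\sqrt{a^2+b^2}\;w$. The limiting dynamics converge along straight lines from every starting point.

**Example 5 (a zero-sum game with cycles).** Letcher (2021, Theorem 3) studies

$$\ell_1=xy-\tfrac12x^2+\tfrac12y^2+\tfrac14x^4-\tfrac14y^4=-\ell_2 .$$

He proves that its only fixed point is nondegenerate and unstable, and that SGA and several other methods almost surely cycle for small hyperparameters. The leading part of $\xi$ is $(x^3,y^3)$, so the game is confining. By Theorem 9 and Remark 1, repeated adjustment converges to a potential game, in which the origin is the global minimum.

## 6. Discussion

SGA was designed as a local correction. It is also the first step of a process with a definite global target. At the fixed point, the process replaces the Jacobian by its positive polar factor. Elsewhere it turns the dynamics, without changing their speed, toward paths that minimize the accumulated value of $\mathcal H$.

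The process does not respect instability. Theorem 4 and Example 5 show that it can turn a repeller into an attractor, which is why Theorem 9 is consistent with the impossibility theorem of Letcher (2021). Nor is it an efficient algorithm as it stands, since $k$ adjustments involve $k$ derivatives of $\xi$.

The global theorems concern the small-step flow. Convergence of the literal iterates to that flow was shown only for Taylor coefficients at a fixed point. It remains open whether there is a canonical single-valued continuation through shocks when $d\ge3$, and whether the analogue of Theorem 9 holds for it.
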